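# Constraints on Input and Output Signals: A Short Invariance Proof without Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furtat, Gushchin and Nguyen proposed state and output feedback laws for keeping a scalar measure of the input and output of a linear plant between two given curves. We give one short proof, for both laws, that a solution starting between the curves never reaches them during its interval of existence. Like the original calculation, the proof assumes that the sign factor multiplying the law equals $\pm1$ almost everywhere. It works for every positive gain and needs no Lyapunov function, no S-procedure and none of the original matrix inequalities. An example satisfying all hypotheses of the original state feedback theorem shows that the sign assumption cannot be dropped and that solutions need not exist for all time. For state feedback we also give a sufficient condition for a global solution, with sliding allowed.

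*Keywords:* dynamical system, input and output constraints, invariance, funnel control.

## 1. Introduction

In [1], the coordinate change of [2] is applied to plants with constraints on both input and output. The main result is Theorem 2 of [1], on state feedback, and Theorem 3 is its output feedback counterpart. Each asserts that if certain linear matrix inequalities are feasible, then a dynamic control law keeps a scalar signal $\xi$ in a given time-varying interval.

The proofs in [1] involve:

1) a differential equation for a transformed variable $\varepsilon$, and a reduction theorem taken from [2];
2) a Lyapunov function for $\varepsilon$, Young's inequality, a cancellation of terms, and the S-procedure with polytopic uncertainty;
3) a second Lyapunov function and a second S-procedure for an auxiliary estimate of the state.

All of this can be avoided by observing that the constraint on $\xi$ already bounds the control. On a finite time interval, every term of $\dot\xi$ is therefore bounded except a negative multiple of $\varepsilon$. Near the boundary this term dominates, so nothing has to cancel.

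The last step, in which the distance to the boundary increases whenever it is small, is the standard argument of funnel control. That method originates with Ilchmann, Ryan and Sangwin [3]; see also [4] and [5, Remark 2.11]. Related coordinate changes underlie prescribed performance control [6], and several constraints are merged into one scalar funnel in [7]. The need for feasibility conditions under input constraints is also well known [4]. Our contribution is to apply these ideas to the laws of [1], with the following results:

1) the invariance assertions of Theorems 2 and 3 of [1] hold without the matrix inequalities, on the interval of existence of every solution that obeys the sign identity (5) used in [1];
2) Theorem 2 of [1] is false if that identity is dropped, or if the theorem is read as also asserting existence for all time;
3) under an additional feasibility condition, the state feedback loop has a global solution, possibly sliding, that satisfies the constraints.

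Section 2 fixes the setting, and Section 3 contains the common proof. Sections 4 and 5 specialize it to state and output feedback. Results 2) and 3) appear in Section 4 and are not needed for result 1).

*Notation.* $|\cdot|$ is the Euclidean norm, inequalities between symmetric matrices refer to quadratic forms, $*$ marks a symmetric block, and "a.e." means almost everywhere.

## 2. Problem statement

The plant is

$$\dot x=Ax+Bu+Df,\qquad y=Lx, \tag{1}$$

where $x\in\mathbb R^n$, the signals $u,y,f$ are scalar, and $f$ is measurable with $|f|\le\bar f$. Both designs in [1] take $u=Kx+u_2$. With $\bar A=A+BK$, they lead to

$$\dot x=\bar Ax+Bu_2+Df,\qquad \xi=x^{\rm T}Px+p_3(|u_2|+\delta)^2, \tag{2}$$

where $P\ge0$ and $p_3,\delta>0$. The goal is

$$\underline g(t)<\xi(t)<\overline g(t), \tag{3}$$

for given continuously differentiable functions $\underline g,\overline g$ on $[0,\infty)$.

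The variable $\varepsilon$ is defined by $\xi=\Phi(\varepsilon,t)$. We need only the following property.

**(A)** $\Phi$ is continuous, and for each $t\ge0$ the map $\Phi(\cdot,t)$ is an increasing bijection of $\mathbb R$ onto $(\underline g(t),\overline g(t))$.

Theorems 2 and 3 of [1] assume in addition that $\Phi$ is continuously differentiable, with $\partial\Phi/\partial\varepsilon>0$ and $|\partial\Phi/\partial t|\le\gamma$.

Both control laws have the form

$$\dot u_2=-\frac{\kappa\,\operatorname{sign}(u_2)}{2p_3(|u_2|+\delta)}\,(\alpha\varepsilon+h),\qquad \alpha,\kappa>0, \tag{4}$$

with $h$ given in Sections 4 and 5. The laws printed in [1] have $\kappa=4$, whereas the cancellation in the proofs there requires $\kappa=1$. We treat every $\kappa>0$.

A *solution* on $[0,T)$ is a locally absolutely continuous trajectory along which $\varepsilon$ is defined and the equations hold a.e. At zero, a sign may take any value in $[-1,1]$. In Theorems 1–3 we require

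$$\operatorname{sign}^2(u_2(t))=1\quad\text{a.e.} \tag{5}$$

This is automatic if the law uses $\operatorname{sign}(0)=1$ or $\operatorname{sign}(0)=-1$. If it uses $\operatorname{sign}(0)=0$, then (5) says that $u_2\ne0$ a.e. The same identity is used tacitly in [1], in passing from (20) to (21) and from (37) to (38).

Since $\varepsilon$ is defined only while (3) holds, the point to prove is that there is no first moment of contact with the boundary. For a solution on a finite interval $[0,T)$, we show that there is $d>0$ with

$$\underline g(t)+d\le\xi(t)\le\overline g(t)-d,\qquad 0\le t<T. \tag{6}$$

## 3. Solution method

**Theorem 1.** *Let (A) hold, and consider a solution of (2), (4) on a finite interval $[0,T)$ that satisfies (5). Then $x$ and $u_2$ are bounded. If $h$ is also bounded, then (6) holds for some $d>0$.*

**Proof.** *Step 1.* Since $p_3u_2^2\le\xi<\overline g$, the signal $u_2$ is bounded. So is $x$, because it solves a linear equation with bounded inputs on a finite interval.

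*Step 2.* We have $\frac{d}{dt}|u_2|=\operatorname{sign}(u_2)\dot u_2$ a.e., both sides vanishing a.e. on the zero set of $u_2$. Hence (2), (4) and (5) give

$$\dot\xi=-\kappa\alpha\varepsilon+w,\qquad w=2x^{\rm T}P(\bar Ax+Bu_2+Df)-\kappa h, \tag{7}$$

and $w$ is bounded.

*Step 3.* Choose $N$ with $\kappa\alpha N>|w|+|\dot{\overline g}|+|\dot{\underline g}|$ on $[0,T)$. The functions $\overline g(t)-\Phi(N,t)$ and $\Phi(-N,t)-\underline g(t)$ are positive and continuous on $[0,T]$. Take $d>0$ below their minima and below the initial values of the gaps $\overline g-\xi$ and $\xi-\underline g$. Then, a.e.,

$$
\begin{aligned}
\overline g-\xi<d\ &\Longrightarrow\ \varepsilon>N &&\Longrightarrow\ \tfrac{d}{dt}(\overline g-\xi)=\kappa\alpha\varepsilon-w+\dot{\overline g}>0,\\
\xi-\underline g<d\ &\Longrightarrow\ \varepsilon<-N &&\Longrightarrow\ \tfrac{d}{dt}(\xi-\underline g)=-\kappa\alpha\varepsilon+w-\dot{\underline g}>0.
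\end{aligned}
$$

Each gap starts above $d$ and increases on any interval where it is below $d$. So neither falls below $d$. ∎

**Remark 1.** The reduction theorem [1, Theorem 1] is not used here. It says, for a general plant and vector $\xi$, that a bounded solution of the equation for $\varepsilon$ yields the goal. This can be seen directly: that equation is $\frac{d}{dt}\Phi(\varepsilon,t)=\dot\xi$, so matching initial values give $\xi=\Phi(\varepsilon,t)$, and $\Phi$ takes its values in the prescribed set.

## 4. State feedback under state and control constraints

For $P_1>0$ and $p_2,\mu>0$, the state feedback law of [1] is (4) with

$$P=P_1+p_2K^{\rm T}K,\qquad h=2x^{\rm T}P(\bar Ax+Bu_2)+\mu\operatorname{sign}(\varepsilon)|Px|^2. \tag{8}$$

Here $x^{\rm T}P_1x\le\xi$ and $p_0u^2\le\xi$, where $p_0^{-1}=p_2^{-1}+p_3^{-1}$. Thus (3) constrains both the state and the control.

**Theorem 2.** *Let (A) hold, and let $K$ and $\alpha,\kappa>0$ be arbitrary. Every solution of (2), (4), (8) on a finite interval $[0,T)$ that satisfies (5) also satisfies (6) for some $d>0$. In particular, it cannot reach the boundary of (3) in finite time.*

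**Proof.** By the first assertion of Theorem 1, $x$ and $u_2$ are bounded. Hence $h$ in (8) is bounded, and the second assertion applies. ∎

This completes the proof of the main result. For comparison, Theorem 2 of [1] also requires, for given $\beta,c>0$ and some $H>0$ and $\tau_i>0$, that

$$
\begin{bmatrix}-\alpha+\tau_1/2&\pm\bar f|D|^2/(2\mu)&-1/2\\ *&-\tau_2&0\\ *&*&-\tau_3\end{bmatrix}\le0,\qquad c\tau_1\ge\bar f^2\tau_2+\gamma^2\tau_3, \tag{9}
$$

$$
\begin{bmatrix}\bar A^{\rm T}H+H\bar A+\beta H&HB&HD\\ *&-\tau_4&0\\ *&*&-\tau_5\end{bmatrix}\le0,\qquad H\ge P, \tag{10}
$$

$$
\frac{\beta\inf\overline g}{\lambda_{\min}(P)}\ge\frac{\tau_4\inf\overline g}{p_3}+\tau_5\bar f^2. \tag{11}
$$

**Remark 2.** The time-independent bound on $\varepsilon$ sought in the proof in [1] also follows from (7). Under the assumptions of [1] on $\Phi$,

$$\frac{\partial\Phi}{\partial\varepsilon}\,\dot\varepsilon=-\kappa\alpha\varepsilon+w-\frac{\partial\Phi}{\partial t}.$$

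Suppose that $w\operatorname{sign}(\varepsilon)\le M$ whenever $\varepsilon\ne0$, with $M\ge0$. Then $|\varepsilon|$ decreases above the level $(M+\gamma)/(\kappa\alpha)$, so

$$|\varepsilon(t)|\le\max\{|\varepsilon(0)|,\ (M+\gamma)/(\kappa\alpha)\}.$$

If $\overline g$ is bounded, such an $M$ exists independently of $T$, because $P>0$.

For $\kappa=1$ no bound on $\overline g$ is needed, since $w\operatorname{sign}(\varepsilon)\le2|Px||D|\bar f-\mu|Px|^2\le|D|^2\bar f^2/\mu=:M$. Evaluating the form in (9), with the plus sign, at $(\sqrt{2c},\bar f,-\gamma)$ gives $(M+\gamma)/\alpha\le\sqrt{2c}$. This recovers the level $\varepsilon^2/2=c$ of [1].

The next example shows that the restrictions in Theorem 2 cannot be removed, even under (9)–(11).

**Example 1.** Take $n=1$ and

$$A=-1,\quad B=D=1,\quad K=0,\quad f\equiv\bar f=5,\quad P_1=\tfrac19,\quad p_2=p_3=1,\quad\delta=0.1,$$

$$\underline g=0,\quad\overline g=1,\quad\Phi=\tfrac12(1+\tanh\varepsilon),\quad x(0)=0,\quad|u_2(0)|<0.9.$$

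Then (3) holds at $t=0$. Inequalities (9)–(11) hold with

$$\mu=\beta=c=\gamma=1,\quad\alpha=20,\quad\tau_1=26,\quad\tau_2=\tau_3=1,\quad H=\tfrac19,\quad\tau_4=\tau_5=\tfrac29.$$

Indeed, the Schur complements in (9) and (10) are $-\frac12$ and $0$, and the scalar conditions read $26\ge26$ and $9\ge\frac{52}{9}$.

While (3) holds, $|x|<3$ and $|u_2|<1$, so $\dot x=-x+u_2+5>1$. Hence no signal $u_2$ maintains (3) on $[0,3]$, and there is no global solution under any sign convention.

Moreover, if $\operatorname{sign}(0)=0$ and (5) is dropped, then $u_2\equiv0$, $x=5(1-e^{-t})$ is a solution that reaches $\xi=1$ in finite time.

The obstruction is that $(|u_2|+\delta)^2$ cannot decrease once $u_2=0$. Replacing (11) by a suitable condition prevents this from happening near the upper boundary.

**Proposition 1.** *Let (A) and (10) hold with $\beta,\tau_4,\tau_5>0$, and put $\rho=\overline g-p_3\delta^2$. Suppose that (3) holds at $t=0$ and that*

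$$x(0)^{\rm T}Hx(0)<\rho(0),\qquad \dot\rho+\beta\rho\ge\tau_4\overline g/p_3+\tau_5\bar f^2\quad(t\ge0). \tag{12}$$

*Then (2), (4), (8), with the signs at zero taking values in $[-1,1]$ and without requirement (5), has a solution satisfying (3) for all $t\ge0$.*

**Proof.** We use the standard existence theorem [8, §7]: an upper semicontinuous differential inclusion with nonempty compact convex values on an open set has a local solution from each point, and a solution can be continued until it leaves every compact subset.

Assume $u_2(0)\ge0$. Otherwise replace $(u_2,B)$ by $(-u_2,-B)$, keeping $\bar A$ and $P$. Put $b=\alpha\varepsilon+h$ and $b^\pm=\max\{\pm b,0\}$. On the set defined by (3), consider (2) together with

$$\dot u_2=\frac{\kappa(b^--\theta b^+)}{2p_3(|u_2|+\delta)}, \tag{13}$$

where $\theta=1$ for $u_2>0$, $\theta\in[0,1]$ for $u_2=0$, and $\theta=0$ for $u_2<0$.

By (A), $\varepsilon$ is continuous in $(\xi,t)$. As $\theta$ and $\operatorname{sign}(\varepsilon)$ range over their allowed values, the right side of (13) fills a compact interval that is upper semicontinuous in $(t,x,u_2)$. Subtracting $\int_0^tDf\,ds$ from $x$ removes the merely measurable term, so the existence theorem applies.

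Take a noncontinuable solution on $[0,T)$. Since $\dot u_2\ge0$ wherever $u_2<0$, we have $u_2\ge0$ throughout. Hence (13) is an instance of (4), with $\operatorname{sign}(0)$ equal to $1$ or $\theta$. It also gives

$$\dot\xi\ge-\kappa\alpha\varepsilon+w,\qquad\text{with equality where }u_2>0. \tag{14}$$

Suppose $T<\infty$. As in Step 1, $x$ and $u_2$ are bounded, and so is $w$. For $V=x^{\rm T}Hx$, the ellipsoid estimate (10) from [1], combined with (12), gives

$$\dot V+\beta V\le\tau_4u_2^2+\tau_5f^2\le\dot\rho+\beta\rho.$$

Therefore $\rho-V\ge d_0:=e^{-\beta T}(\rho(0)-V(0))>0$. Whenever $u_2=0$, it follows that $\overline g-\xi=\rho-x^{\rm T}Px\ge d_0$.

Now apply Step 3 with $d\le d_0$. When the upper gap is below $d$, we have $u_2>0$, so (14) is an equality. The lower gap needs only the inequality in (14). Thus (6) holds, and the solution stays in a compact subset of the domain. This contradiction shows that $T=\infty$. ∎

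For instance, (12) holds in Example 1 if the disturbance is changed to any $f$ with $|f|\le\bar f=1$, because $0.99\ge4/9$.

## 5. Output feedback

Let $p=d/dt$, $Q(p)=\det(pI-A)$ and $R(p)=L\operatorname{adj}(pI-A)B$. For $k\in\mathbb R$ and $p_1,p_2,\mu>0$, put $\bar p_1=p_1+k^2p_2$. The output feedback law of [1] is (4) with

$$
\begin{gathered}
K=kL,\qquad P=\bar p_1L^{\rm T}L,\\
h=2\bar p_1yz+\mu\bar p_1^{\,2}\operatorname{sign}(\varepsilon)y^2,\qquad z=\frac{pR(p)}{Q(p)-kR(p)}\,u_2.
\end{gathered} \tag{15}
$$

Since $\deg R<\deg Q=n$, the filter is proper. Thus $z$ is the output of a finite-dimensional linear system with input $u_2$. Its initial state may be arbitrary.

**Theorem 3.** *Let (A) hold, and let $k$ and $\alpha,\kappa>0$ be arbitrary. Every solution of (2), (4), (15) on a finite interval $[0,T)$ that satisfies (5) also satisfies (6) for some $d>0$.*

**Proof.** By the first assertion of Theorem 1, $x$, $y$ and $u_2$ are bounded. The output $z$ of a proper linear filter with bounded input is bounded on a finite interval. Hence $h$ is bounded, and the second assertion applies. ∎

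Neither the matrix inequalities nor the minimum-phase assumption of [1] is needed for this conclusion. Existence for all time can fail here too, as Example 1 shows with $L=1$, $k=0$ and $p_1=1/9$.

## 6. Conclusion

Along solutions satisfying the sign identity (5), both laws of [1] give $\dot\xi=-\kappa\alpha\varepsilon+w$, with $w$ bounded on finite intervals. This alone excludes contact with the boundary, for every positive gain. Existence for all time is a separate property, which the inequalities (9)–(11) do not guarantee. For state feedback with sliding allowed, a global solution exists under (10) and (12).
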